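# Testing Halfspaces with Tolerance $8/\sqrt n$ Is as Hard as Learning, Even for Unknown Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Patel showed that a distribution-free tester for halfspaces over $\mathbb{R}^n$ needs $\Omega(n/\log n)$ samples, whatever finite number of queries it makes. Their hard distributions are supported on $O(n)$ points. We study how far this bound extends when the unknown distribution is promised to be log-concave.

For tolerant testers it extends, with no logarithmic loss. Telling $8/\sqrt n$-close from $(1/2-O(1/\sqrt n))$-far takes at least $n-2$ samples, even when the function is a fixed Euclidean ball known to the tester. For standard testers it fails: $\mathrm{poly}(1/\epsilon)$ samples and $\mathrm{poly}(1/\epsilon)\cdot\log n$ adaptive queries suffice. In between, take tolerance $e^{-m}$ with $C\log n\le m\le cn$, and distance $0.49$. Then the number of samples needed lies between $\Omega((n/m)^{2/5})$ and $O(n/m)$. This last lower bound allows any finite number of queries, and uses log-concave distributions supported on a proper affine subspace.

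## 1 Introduction

A halfspace, or LTF, is a function $\mathrm{sgn}(w^Tx-b)$ on $\mathbb{R}^n$. At constant accuracy, halfspaces are PAC-learnable from $\Theta(n)$ samples, and $O(n)$ labeled samples also suffice to estimate the distance from any function to halfspaces. A *tester* [12] only has to decide whether $f$ is a halfspace or is far from every halfspace under a distribution $\mathcal D$. It may query $f$ as well as sample $\mathcal D$. A *tolerant* tester [22] must also accept functions that are close to a halfspace.

Whether testing is cheaper than learning depends on what is known about $\mathcal D$. Under the standard Gaussian, a number of queries independent of $n$ suffices, both for standard testing [19] and for tolerant testing [10]. Without queries, $\tilde O(\sqrt n)$ samples suffice under the Gaussian [2] and under any rotation-invariant distribution [13].

For arbitrary $\mathcal D$, Blais, Ferreira Pinto and Harms [3] proved that $\Omega(n/\log n)$ samples are needed without queries. This was recently sharpened to $\Theta(n/\epsilon)$ [7]. Chen and Patel [9] proved that $\Omega(n/\log n)$ samples are needed even with any finite number of queries.

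Log-concave distributions are the usual middle ground between these two settings. Chen, Ferreira Pinto, Harms and Servedio [8] showed that testers *without* queries need $\Omega(n^{2/3})$ samples for Gaussians of unknown covariance. For testers with queries and an unknown log-concave $\mathcal D$, we know of no earlier lower bound that grows with $n$, and of no upper bound better than learning.

**Our contribution.** We show that the lower bound of [9] carries over to log-concave distributions if the tester is slightly tolerant, and that it does not carry over otherwise. Both of our lower bounds hold for adaptive algorithms with two-sided error.

In the first one the function is fixed in advance, so queries are of no use at all.

**Theorem 1.1.** *Let $n$ be sufficiently large and let $f^\circ(x)=\mathrm{sgn}(\|x\|^2-n)$. There are two families of log-concave densities on $\mathbb{R}^n$ such that $f^\circ$ is $8/\sqrt n$-close to LTFs under every member of the first, and $(1/2-O(1/\sqrt n))$-far from LTFs under every member of the second. Any algorithm that tells the families apart with probability $2/3$ must draw at least $n-2$ samples, even if it knows $f^\circ$.*

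The second shows that a far smaller tolerance already forces polynomially many samples. Below, an $(\epsilon_1,\epsilon_2)$-tester distinguishes $\epsilon_1$-close from $\epsilon_2$-far under every log-concave distribution, including those supported on a proper affine subspace (Definition 2.1).

**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $m\ge1$. If*
$$1\le k\le c\cdot\min\left\{(n/m)^{2/3},\ (n/\log n)^{2/5}\right\},$$
*then no $(e^{-m},0.49)$-tester draws at most $k$ samples and makes a finite number of queries.*

Finally, we give an algorithm that limits how far these bounds can be improved.

**Theorem 1.3.** *There is a constant $C$ such that for all $n\ge 2$, $0<\epsilon\le1/2$ and $m\ge C\log(n/\epsilon)$, there is an $(e^{-m},\epsilon)$-tester that draws $\mathrm{poly}(1/\epsilon)\cdot(1+n/m)$ samples and makes $\mathrm{poly}(1/\epsilon)\cdot(n/m+\log n)$ adaptive queries.*

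Taking $m$ large gives a standard tester with $\mathrm{poly}(1/\epsilon)\cdot\log n$ samples and queries in total. Tolerant testing is therefore exponentially harder than standard testing for this problem. For distance $0.49$, the three theorems give the following.

| Tolerance | Samples, when queries are free |
|---|---|
| at most $e^{-\Omega(n)}$ | $O(1)$, and $O(\log n)$ queries suffice |
| $e^{-m}$, for $C\log n\le m\le c'n$ | between $\Omega((n/m)^{2/5})$ and $O(n/m)$ |
| from $8/\sqrt n$ to $0.48$ | $\Theta(n)$ |

In particular, a constant number of samples suffices exactly when the tolerance is $e^{-\Omega(n)}$. Also, the tolerance in Theorem 1.1 cannot be lowered to $n^{-C'}$ for a large constant $C'$, since $O(n/\log n)$ samples then suffice.

We do not determine the exponent in the middle row, or the complexity for tolerances between $n^{-C'}$ and $8/\sqrt n$. We do not know whether the $\log n$ term in Theorem 1.3 is needed. Our hard distributions are far from isotropic, so the lower bounds say nothing about testers that are promised isotropy.

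### 1.1 Proof Overview

The lower bound of [9] hides a set of points on a random hyperplane, so that useful queries must lie in the span of the samples. It then makes $f$ look like a halfspace on that span. This is possible because the spans of disjoint small sets of support points meet only at the origin. Under a log-concave distribution a combination of samples can arise in many different ways, and Theorem 1.3 shows that the approach cannot be repaired without tolerance.

For Theorem 1.1 we use the fact that two spheres intersect in a hyperplane. On the surface of a huge ball with center $v$, the function $f^\circ$ is exactly a halfspace. This is the classical lifting of spheres to hyperplanes. A distribution on that surface is not log-concave, but the solid ball tilted by $e^{-v^Tx}$ is, and its mass lies close to the surface. The mass also lies on a nearly flat part of the surface, so at most $n-3$ samples look like samples from a Gaussian on a random hyperplane. Under such a Gaussian, $f^\circ$ is nearly uncorrelated with every halfspace. Hiding labels in a direction of small variance is a known device against algorithms without queries [7, 15]. What is new here is that the label is also a fixed nonlinear function of the visible coordinates, which makes queries useless.

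For Theorem 1.2 we return to the hidden hyperplane of [9], and let $f$ be constant outside a set of typical points. The proof for the hypercube in [9] uses Odlyzko's theorem [21] that the span of a few random sign vectors contains no new sign vector. We prove an approximate analogue for the exponential distribution: every typical point in the affine span of $k$ samples is very close to one of the samples. Queries then only repeat labels that are already known.

For Theorem 1.3 we use binary search to turn the boundary of $f$ into a real-valued height function, as in [17, 16]. We test that this function is nearly affine and self-correct it, following linearity testing [4] and its real-valued versions [11, 1]. Those versions self-correct with a Gaussian, which could miss the support of $\mathcal D$ entirely, so we use $\mathcal D$ itself. To obtain tolerance, the whole test runs inside a small homothetic copy of $\mathcal D$ placed at one sample. A logarithmic query bound for a different problem, distribution-robust testing under the standard Gaussian, appears as a conjecture in [8].

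## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $d_{TV}$ for total variation distance, and $a=b\pm c$ for $|a-b|\le c$. We set $\mathrm{sgn}(0)=1$ and count constant functions as LTFs. All input functions are Borel.

**Testing under log-concave distributions.** A distribution is *log-concave* if it has a log-concave density on the affine hull of its support. Let $\mathrm{dist}_{\mathcal D}(f)$ be the infimum of $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$ over all LTFs $g$.

**Definition 2.1.** *An $(\epsilon_1,\epsilon_2)$-tester can query an unknown $f:\mathbb{R}^n\to\{\pm1\}$ at any point, and can draw independent samples from an unknown log-concave $\mathcal D$. For every such pair, it accepts with probability at least $2/3$ if $\mathrm{dist}_{\mathcal D}(f)\le\epsilon_1$, and rejects with probability at least $2/3$ if $\mathrm{dist}_{\mathcal D}(f)\ge\epsilon_2$.*

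In the lower bounds we may assume that all samples are drawn at the start. We use three standard facts.

**Fact 2.1** ([18, 5]). *Products and affine images of log-concave distributions are log-concave. Suppose a log-concave distribution on $\mathbb{R}$ has standard deviation $s>0$, density $\varphi$ and distribution function $F$. Then $\varphi$ is unimodal, $\varphi\le1/s$, and $\varphi\ge\min(F,1-F)/(2s)$.*

**Fact 2.2** (Relative VC bounds; see [6]). *Let $\hat P$ be the empirical distribution of $d\ge2$ independent points from a distribution $P$ on $\mathbb{R}^k$. With probability at least $0.99$, every open or closed halfspace $H$ satisfies $P(H)\le2\hat P(H)+\kappa$ and $\hat P(H)\le2P(H)+\kappa$, where $\kappa=O(k\log d/d)$.*

**Fact 2.3** (see [20]). *Let $k\le n-3$.*

1. *The first $k$ coordinates of a uniformly random unit vector in $\mathbb{R}^n$ have density proportional to $(1-\|u\|^2)_+^{(n-k-2)/2}$.*
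2. *Suppose $X\in\mathbb{R}^{n\times k}$ has density proportional to $\det(W)^{-1/2}e^{-\mathrm{tr}(W)/2}$, where $W=X^TX$. Then $W$ is Wishart with $n-1$ degrees of freedom. In particular, $W_{ii}\sim\chi^2_{n-1}$ and $\mathbb{E}[W^{-1}]=I/(n-k-2)$.*

## 3 A Linear Lower Bound with a Known Function

### 3.1 Preparation

Let $R=n^4$. For each $v\in\mathbb{R}^n$ with $\|v\|=R$, define densities
$$P_v(x)\propto e^{-v^Tx}\cdot\mathbf 1\left[\|x\|^2-n\le2v^Tx\right],\qquad Q_v(x)\propto e^{-\|x\|^2/2-(v^Tx)^2/2}.$$
The first is an exponential tilt of the uniform distribution on a ball centered at $v$, and the second is Gaussian. Both are log-concave. By symmetry, their normalizing constants do not depend on the direction of $v$.

**Lemma 3.1.** *We have $\mathrm{dist}_{P_v}(f^\circ)\le8/\sqrt n$.*

*Proof.* We compare $f^\circ$ with $\mathrm{sgn}(s)$, where $s=v^Tx$. For fixed $s$, the slice of the support of $P_v$ is an $(n-1)$-dimensional ball of squared radius $n+2s-s^2/R^2$.

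If $s<0$, then $\|x\|^2\le n+2s<n$ and the two functions agree. If $s\ge0$, they disagree only on a ball of squared radius at most $n$. Put $u=(2s-s^2/R^2)/n$. Dividing all slice volumes by that of a ball of radius $\sqrt n$, the probability of disagreement is at most
$$\frac{\int_0^\infty e^{-s}\,ds}{\int_0^{\sqrt n}e^{-s}(1+u)^{(n-1)/2}\,ds}.$$
For $0\le s\le\sqrt n$ we have $0\le u\le2s/n$. Since $\ln(1+u)\ge u-u^2/2$, the logarithm of the lower integrand is at least
$$-\frac sn-\frac{s^2}{2R^2}-\frac{s^2}n\ge-2.$$
The ratio is therefore at most $e^2/\sqrt n<8/\sqrt n$. ∎

**Lemma 3.2.** *We have $\mathrm{dist}_{Q_v}(f^\circ)\ge1/2-O(1/\sqrt n)$.*

*Proof.* Under $Q_v$ we have $x=z+av/R$, where $z$ is a standard Gaussian on $v^\perp$ and $a$ is an independent centered Gaussian of variance less than $1$. Fix an LTF $g$. In a suitable orthonormal basis of $v^\perp$, it depends only on $z_1$ and $a$.

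Given these two values, $\|x\|^2$ is distributed as $\chi^2_{n-2}+z_1^2+a^2$. The Berry–Esseen theorem gives
$$\left|\mathbb{E}[f^\circ(x)\mid z_1,a]\right|=O\left((1+z_1^2+a^2)/\sqrt n\right).$$
Hence $|\mathbb{E}[f^\circ g]|=O(1/\sqrt n)$, uniformly in $g$. ∎

### 3.2 The Hidden Center Lemma

Let $k=n-3$, and let $\nu$ be the distribution of $X$ in Fact 2.3(2).

**Lemma 3.3** (Hidden Center Lemma). *Draw $v$ uniformly from the sphere of radius $R$. Let the columns $x^1,\dots,x^k$ of $X$ be independent samples, either all from $P_v$ or all from $Q_v$. In both cases the distribution of $X$ is within total variation distance $4/n$ of $\nu$.*

*Proof.* Both densities are proportional to
$$e^{-\|x\|^2/2}\,\psi\left(v^Tx-a(x)\right)$$
for a probability density $\psi$ on $\mathbb{R}$. For $P_v$, we take $\psi(u)=e^{-u}\mathbf 1[u\ge0]$ and $a(x)=(\|x\|^2-n)/2$. For $Q_v$, we take the standard normal density and $a(x)=0$.

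Fix $X$ of rank $k$ and put $W=X^TX$. By Fact 2.3(1), the vector $s=X^Tv$ has density
$$c_{n,R}\,\det(W)^{-1/2}\left(1-s^TW^{-1}s/R^2\right)_+^{1/2}.$$
Averaging over $v$, we find that the density of $X$ is proportional to $\nu(X)G(X)$, where
$$G(X)=\mathbb{E}_u\left[\left(1-s^TW^{-1}s/R^2\right)_+^{1/2}\right],\qquad s_i=a(x^i)+u_i,$$
and the $u_i$ are independent with density $\psi$. Since $0\le G\le1$, the normalized density is at least $\nu G$ everywhere. Its distance from $\nu$ is thus at most $1-\mathbb{E}_\nu[G]$.

Under $\nu$, Fact 2.3(2) gives $\mathbb{E}[\mathrm{tr}\,W^{-1}]\le n$ and $\mathbb{E}[a(x^i)^2]\le n/2$. As $\mathbb{E}[u_i^2]\le2$, we get $\mathbb{E}\|s\|^2\le2n^2$. By Markov's inequality, with probability at least $1-2/n$ we have both $\mathrm{tr}\,W^{-1}\le n^2$ and $\|s\|^2\le2n^3$. In that case $s^TW^{-1}s/R^2\le2/n^3$. Hence $1-\mathbb{E}_\nu[G]\le2/n+2/n^3\le4/n$. ∎

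### 3.3 Proof of Theorem 1.1

Take the families $\{P_v\}$ and $\{Q_v\}$. Lemmas 3.1 and 3.2 give the stated distances. The function is the same in both cases, so the output of an algorithm depends only on its samples and its coins. Suppose it draws at most $n-3$ samples and $v$ is random. By Lemma 3.3, its acceptance probabilities in the two cases differ by at most $8/n<1/3$. ∎

## 4 A Lower Bound for Very Small Tolerance

Let $k$ and $m$ be as in Theorem 1.2. Set
$$d=n-3,\qquad\eta=C_1(k\log n+m)/d,$$
where $C_1$ is a large absolute constant. After fixing $C_1$, we take the constant $c$ of the theorem small enough that
$$k^{3/2}\eta\le10^{-7}.\tag{4.1}$$

### 4.1 The Typical Set

Call $z\in\mathbb{R}^d$ *typical* if it satisfies the following three conditions:

1. All coordinates of $z$ are nonnegative.
2. At least $\eta d/2$ coordinates are at most $\eta$.
3. At least $d/10$ coordinates are at least $2$.

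Let $T$ be the set of typical points. An exponential variable of mean $1$ is at most $\eta$ with probability at least $0.9\eta$, and is at least $2$ with probability $e^{-2}>0.13$. So if $z$ has independent exponential coordinates of mean $1$, Chernoff bounds give
$$\Pr[z\notin T]\le2e^{-\Omega(\eta d)}\le e^{-m}/n.\tag{4.2}$$

For $a\in\mathbb{R}^k$, let $i(a)$ be the first index that maximizes $|a_i|$.

**Lemma 4.1** (Rigidity Lemma). *Let $Z\in\mathbb{R}^{d\times k}$ have independent exponential entries of mean $1$. With probability at least $0.99$, every $a\in\mathbb{R}^k$ with $\sum_ia_i=1$ and $Za\in T$ satisfies*
$$\Big(\sum_{j\ne i(a)}a_j^2\Big)^{1/2}\le200\eta.$$

*Proof.* The rows of $Z$ are independent copies of a vector $E$ of $k$ independent exponentials. Assume the conclusion of Fact 2.2 for these rows. For $C_1$ large we have $\kappa\le\eta/100$.

Fix $a$ as in the statement and let $Y=a^TE$, which has mean $1$ and variance $\|a\|^2$. The three conditions on $Za$ give
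$$\Pr[Y<0]\le\eta/100,\qquad\Pr[0\le Y\le\eta]\ge\eta/5,\qquad\Pr[Y\ge2]\ge1/25.$$
The last bound and Chebyshev's inequality give $\|a\|^2\ge1/25$.

We claim that if the coordinates of $a$ are split into two parts with norms $\alpha,\beta>0$, then $\alpha\beta\le22\eta$. The split writes $Y$ as a sum of two independent log-concave variables. By Fact 2.1, the density of the first has total variation at most $2/\alpha$, and the density of the second is at most $1/\beta$. Their convolution $\varphi$ is therefore Lipschitz with constant $2/(\alpha\beta)$.

Some $y_0\in[0,\eta]$ has $\varphi(y_0)\ge1/5$, so $\varphi\ge1/10$ on $[y_0-\alpha\beta/20,\,y_0]$. Hence
$$\frac{\eta}{100}\ge\Pr[Y<0]\ge\frac1{10}\left(\frac{\alpha\beta}{20}-\eta\right),$$
which proves the claim.

Suppose that $a_i^2<\|a\|^2/3$ for every $i$. Then a greedy split has $\alpha^2,\beta^2\ge\|a\|^2/3\ge1/75$, contradicting the claim and (4.1). So $|a_{i(a)}|\ge\|a\|/\sqrt3\ge1/9$. If the other coordinates are not all zero, apply the claim to the split of $i(a)$ from the rest. Their norm is then at most $198\eta$. ∎

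### 4.2 The Hard Instances

Let $\gamma>0$ be a small number to be chosen below. Let $A$ be an $n\times(n-1)$ matrix of independent standard Gaussians; it is injective almost surely. Define $\mathcal D_A$ to be the distribution of
$$x=A\,(z,\gamma\tau,1),$$
where $z\in\mathbb{R}^d$ has independent exponential coordinates of mean $1$, and $\tau$ is independent and uniform on $[-1,1]$. This distribution is log-concave by Fact 2.1.

Given $\chi:\mathbb{R}\to\{\pm1\}$, define
$$f_{A,\chi}(x)=\begin{cases}\chi(\tau)&\text{if }x=A(z,\gamma\tau,1)\text{ for some }z\in T\text{ and }\tau\in\mathbb{R},\\1&\text{otherwise.}\end{cases}$$
We use $\chi_{\rm yes}(\tau)=\mathrm{sgn}(\tau)$ and $\chi_{\rm no}(\tau)=(-1)^{\lfloor100\tau\rfloor}$. Both are balanced on $[-1,1]$ and are constant between consecutive multiples of $1/100$.

**Lemma 4.2.** *Under $\mathcal D_A$, the function $f_{A,\chi_{\rm yes}}$ is $e^{-m}$-close to LTFs, and $f_{A,\chi_{\rm no}}$ is $0.49$-far from LTFs.*

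*Proof.* Since $A$ is injective, $\tau$ is a linear function of $x$. The first claim then follows from (4.2).

For the second, fix $z\in T$. Any LTF restricts to a monotone function of $\tau$. Divide $[-1,1]$ into $100$ equal intervals. The LTF is constant on the interior of at least $99$ of them, and on each of these it disagrees with $\chi_{\rm no}$ half of the time. Its error is therefore at least $0.495(1-1/n)\ge0.49$. ∎

### 4.3 Simulation

*Proof of Theorem 1.2.* Let ALG draw $k$ samples and make finitely many queries. Run it on $(f_{A,\chi},\mathcal D_A)$, where $A$ is random and $\chi$ is either of the two functions above.

The samples are the columns of $X=AB$. Here $B$ is obtained by stacking a matrix $Z$ as in Lemma 4.1, a row $\gamma(\tau_1,\dots,\tau_k)$, and a row of ones. Almost surely $Z$ and $X$ have rank $k$. Let $y_i=\chi(\tau_i)$.

Using only $(X,Z,y)$, we define a simulated function
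$$\tilde f(x)=\begin{cases}y_{i(a)}&\text{if }x=Xa\text{ with }\sum_ia_i=1\text{ and }Za\in T,\\1&\text{otherwise.}\end{cases}$$
We first show that with probability at least $0.98$, ALG behaves identically on $f_{A,\chi}$ and on $\tilde f$.

*Queries in the span of $X$.* Put $\Delta=400\sqrt k\,\eta$. By (4.1), the probability that some $\tau_i$ lies within $\Delta$ of a multiple of $1/100$ is at most $200k\Delta\le0.01$. Assume that this does not happen, and that the conclusion of Lemma 4.1 holds.

We have $Xa=A(Za,\ \gamma\sum_ja_j\tau_j,\ \sum_ja_j)$. So both functions equal $1$ at $Xa$ unless $\sum_ja_j=1$ and $Za\in T$. In that case, with $i=i(a)$, Cauchy–Schwarz gives
$$\Big|\sum_ja_j\tau_j-\tau_i\Big|=\Big|\sum_{j\ne i}a_j(\tau_j-\tau_i)\Big|\le2\sqrt k\cdot200\eta=\Delta.$$
Hence $f_{A,\chi}(Xa)=\chi(\tau_i)=\tilde f(Xa)$.

*Queries outside the span of $X$.* Condition on $X$, $B$ and the coins of ALG. This fixes every query in the run on $\tilde f$. The conditional distribution of $A$ is invariant under rotations that fix $\mathrm{span}(X)$ pointwise. So the normal to the hyperplane $\mathrm{range}(A)$ is a uniformly random direction in $\mathrm{span}(X)^\perp$, a space of dimension at least $2$. Almost surely, then, no query outside $\mathrm{span}(X)$ lies in $\mathrm{range}(A)$. Both functions equal $1$ on all such queries.

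It remains to compare the distribution of $(X,Z,y)$ in the two cases. Given $Z$ and $\vec\tau=(\tau_1,\dots,\tau_k)$, the rows of $X$ are independent centered Gaussians with covariance
$$Z^TZ+\mathbf 1\mathbf 1^T+\gamma^2\,\vec\tau\,\vec\tau^{\,T}.$$
Since $Z^TZ$ is invertible, this distribution converges in total variation, as $\gamma\to0$, to the one with $\gamma=0$. By dominated convergence, we can fix $\gamma>0$ so that the distribution of $(X,Z,\vec\tau)$ is within $0.01$ of its limit.

In the limit, $\vec\tau$ is independent of $(X,Z)$. So for both choices of $\chi$, the vector $y$ is uniform on $\{\pm1\}^k$ and independent of $(X,Z)$. The acceptance probabilities of ALG in the two cases thus differ by at most $2(0.02+0.01)<1/3$. By Lemma 4.2, ALG is not an $(e^{-m},0.49)$-tester. ∎

## 5 Testing with Few Samples

Let $M=\lceil C_0/\epsilon\rceil$ for a large absolute constant $C_0$. The constant $C$ of Theorem 1.3 is chosen after $C_0$. Set
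$$\Lambda=4n+4\ln M,\quad\theta=M^{-4},\quad\sigma=M^{-4}\min\{1,m/n\},\quad J=\lceil M^5/\sigma\rceil,\quad\delta=\frac1{2000\,n\Lambda}.$$
In this section, $\eta$ is the largest power of two that is at most $\delta/(400nM^8)$.

### 5.1 Preparation

If $\mathcal D$ is a point mass, the tester below accepts in its first step, as it should. Otherwise we work in the affine hull of the support of $\mathcal D$. The following lemma is used only in the analysis. Its proof is in Appendix A.

**Lemma 5.1.** *There is a compact convex set $K$, of full dimension in the affine hull, such that for $x\sim\mathcal D$:*

1. *$\Pr[x\notin K]\le M^{-2}$.*
2. *For every $y\in K$, every $s\in[0,1/2]$ and every Borel set $B$, we have $\Pr[(1-s)x+sy\in B]\le e^{s\Lambda}\mathcal D(B)$.*
3. *For every $v$ in $S:=(K-K)/(2000\Lambda)$, we have $d_{TV}(x,x+v)\le1/1000$.*

Say that $h:\mathbb{R}^n\to[0,1]$ *passes at* $(z,z')$ if
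$$\left|h(z)+h(z')-2h\left(\tfrac{z+z'}2\right)\right|\le4\eta.$$

**Lemma 5.2** (Self-Correction Lemma). *Suppose $h$ passes at independent $z,z'\sim\mathcal D$ with probability at least $0.999$. Then there is a linear function $L$ such that for every $v\in S/n$,*
$$\Pr_{z\sim\mathcal D}\left[h(z)-h(z+v)=L(v)\pm152n\eta\right]\ge0.996.$$

*Proof.* Fix $v\in S$. The pair $(z+v,z'-v)$ has the same midpoint as $(z,z')$, and by Lemma 5.1(3) its distribution is within $0.002$ of that of $(z,z')$. So $h$ passes at both pairs with probability at least $0.996$. When it does,
$$h(z)-h(z+v)=h(z'-v)-h(z')\pm8\eta.$$
Fixing a suitable $z'$, we obtain a number $g(v)\in[-1,1]$ with
$$\Pr_z\left[h(z)-h(z+v)=g(v)\pm8\eta\right]\ge0.996.\tag{5.1}$$

Now let $v,v',v+v'\in S$. Apply (5.1) to $v$ and to $v+v'$ at the point $z$, and to $v'$ at the point $z+v$. By Lemma 5.1(3), all three events hold together with probability at least $0.987>0$. Hence $g(v+v')=g(v)+g(v')\pm24\eta$.

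By Lemma A.1, there is a linear $L$ with $|g-L|\le144n\eta$ on $S/n$. Together with (5.1), this proves the lemma. ∎

### 5.2 The Tester

1. Draw $M$ samples and query them. If all labels are equal, accept. Otherwise let $x^+$ and $x^-$ be the first positive and the first negative sample, and write $y_\lambda=(1-\lambda)x^-+\lambda x^+$.

2. Draw $J$ samples. Let $x^0$ be the first of them that satisfies
$$f\left((1-\sigma)x^0+\sigma y_{1/3}\right)=-1\quad\text{and}\quad f\left((1-\sigma)x^0+\sigma y_{2/3}\right)=1.$$
If there is none, reject. Otherwise put
$$q(z,\lambda)=(1-\sigma)x^0+\sigma\left(\theta z+(1-\theta)y_\lambda\right).$$
Define $h(z)$ by bisection, starting from the interval $[1/4,3/4]$. At the midpoint $\lambda$ of the current interval, query $f(q(z,\lambda))$. Keep the lower half if the answer is $1$, and the upper half otherwise. When the interval has length $\eta$, let $h(z)$ be its left endpoint.

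3. Draw $M$ pairs of samples. Reject unless $h$ passes at every pair.

4. Draw samples $x^i,z^i$ for $i\in[M]$. Query each $f(x^i)$ and compute
$$V_i=h(z^i)-h\left(z^i+\delta(x^i-x^-)\right).$$
Reject if there are $i,j$ with $f(x^i)=1$, $f(x^j)=-1$ and $V_i-V_j<\delta M^{-8}$. Otherwise accept.

The tester draws at most $5M+J$ samples and makes $O(J+M\log(1/\eta))$ queries. These bounds are as claimed in Theorem 1.3.

### 5.3 Proof of Theorem 1.3

**Completeness.** Suppose $\mathrm{dist}_{\mathcal D}(f)\le e^{-m}$. Choose an affine function $\ell$ such that $B=\{f\ne\mathrm{sgn}(\ell)\}$ has $\mathcal D(B)\le2e^{-m}$. This is at most $M^{-2}$.

If one of the events $\ell\ge0$ and $\ell<0$ has probability less than $M^{-2}$, then Step 1 accepts with probability at least $1-2/M$. So assume that both have probability at least $M^{-2}$, and scale $\ell$ to have variance $1$. Chebyshev's inequality gives $|\mathbb{E}\ell|\le M$. By Fact 2.1, the density of $\ell(x)$ is at most $1$ everywhere and at least $M^{-2}/4$ on $[-M^{-2}/2,\,M^{-2}/2]$.

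Imagine all samples drawn in advance, and call the $5M$ samples outside Step 2 the *main samples*. With probability $1-O(1/M)$, every main sample $x$ satisfies
$$x\in K\setminus B\quad\text{and}\quad M^{-2}\le|\ell(x)|\le2M.$$
Fix such main samples, and suppose that Step 1 does not accept.

We first show that the tester is unlikely to query $B$. Apart from the main samples, every point it might query has the form $(1-\sigma)x+\sigma y$. Here $x$ is one of the $J$ samples of Step 2, and $y$ is one of $O(M/\eta)$ points determined by the main samples.

Each such $y$ is a convex combination of main samples, and so lies in $K$. For the shifted points in Step 4, this holds because the coefficient of $x^-$ is $(1-\theta)(1-\lambda)-\theta\delta$, which is positive for $\lambda\le3/4$. Since $\sigma\Lambda\le m/2$, Lemma 5.1(2) bounds the probability that any of these points lies in $B$ by
$$O(JM/\eta)\cdot e^{\sigma\Lambda}\cdot e^{-m}\le\mathrm{poly}(n/\epsilon)\cdot e^{-m/2}\le1/M.$$
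We may therefore analyze the run in which every query is answered by $\mathrm{sgn}(\ell)$.

Let $\Gamma=\ell(x^+)-\ell(x^-)\in[2M^{-2},4M]$. A sample $x$ qualifies in Step 2 exactly when
$$\ell(y_{1/3})<-\frac{1-\sigma}{\sigma}\,\ell(x)\le\ell(y_{2/3}).$$
This confines $\ell(x)$ to an interval of length at least $\sigma\Gamma/3$. The interval lies inside $[-4\sigma M,4\sigma M]\subseteq[-M^{-2}/2,\,M^{-2}/2]$. Each sample thus qualifies with probability at least $\sigma M^{-4}/6$, and Step 2 rejects with probability at most $e^{-M/6}$.

Now write $-(1-\sigma)\ell(x^0)/\sigma=\ell(y_{\lambda_0})$, where $\lambda_0\in(1/3,2/3]$. Expanding the definition of $q$ gives
$$\ell(q(z,\lambda))=\sigma(1-\theta)\Gamma\cdot(\lambda-H(z)),$$
where
$$H(z)=\frac{\lambda_0}{1-\theta}-\rho\left(\ell(z)-\ell(x^-)\right),\qquad\rho=\frac{\theta}{(1-\theta)\Gamma}\in\left[M^{-5}/4,\ M^{-2}\right].$$
Every point $z$ at which $h$ is evaluated has $|\ell(z)|\le3M$. So $H(z)\in(1/4,3/4)$, and bisection returns $h(z)=H(z)\pm\eta$.

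Since $H$ is affine, Step 3 does not reject. In Step 4 we have $V_i=\delta\rho(\ell(x^i)-\ell(x^-))\pm2\eta$. So for a positive $x^i$ and a negative $x^j$,
$$V_i-V_j\ge\delta M^{-7}/2-4\eta\ge\delta M^{-8}.$$
The tester accepts with probability $1-O(1/M)\ge2/3$.

**Soundness.** Suppose $\mathrm{dist}_{\mathcal D}(f)\ge\epsilon$. Each label has probability at least $\epsilon$, so Step 1 accepts with probability at most $2e^{-\epsilon M}$. Except with probability $1/M$, all samples of Step 1 lie in $K$.

Fix an outcome of Steps 1 and 2 in which $x^-\in K$ and the tester has not stopped. This fixes the function $h$. If $h$ passes with probability less than $0.999$, then Step 3 rejects with probability at least $1-e^{-M/1000}$. Otherwise let $L$ be given by Lemma 5.2, extended linearly to $\mathbb{R}^n$.

Let $b$ be the least real number with $\Pr[f=1,\ L\le b]\ge\epsilon/2$. Then $\Pr[f=1,\ L<b]\le\epsilon/2$. The LTF $\mathrm{sgn}(L-b)$ has error at least $\epsilon$, so $\Pr[f=-1,\ L\ge b]\ge\epsilon/2$.

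Hence, except with probability $2e^{-\epsilon M/2}+1/M$, Step 4 draws a positive $x^i\in K$ and a negative $x^j\in K$ with $L(x^i)\le L(x^j)$. Fix such a pair. Both shifts $\delta(x^i-x^-)$ and $\delta(x^j-x^-)$ lie in $\delta(K-K)=S/n$, and $z^i,z^j$ are independent of them. By Lemma 5.2, with probability at least $0.992$,
$$V_i-V_j\le\delta\left(L(x^i)-L(x^j)\right)+304n\eta<\delta M^{-8},$$
and the tester rejects. For $C_0$ large, the total probability of acceptance is below $1/3$. ∎

## A Missing Proofs

Both arguments in this appendix are of a standard kind, and are included for completeness.

*Proof of Lemma 5.1.* Let $p$ be the upper semicontinuous density of $\mathcal D$ on its affine hull, which has dimension $d\le n$. Let $p$ attain its maximum at $y^*$. Put $t=2n+4\ln M$ and $K=\{p\ge e^{-t}p(y^*)\}$. This set is compact, convex and of full dimension.

For (1), integrate the inequality $p((x+y^*)/2)\ge\sqrt{p(x)p(y^*)}$ over $x$. This gives $\mathbb{E}\sqrt{p(y^*)/p(x)}\le2^d$. By Markov's inequality, $\Pr[x\notin K]\le2^ne^{-t/2}\le M^{-2}$.

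For (2), the density of $(1-s)x+sy$ at the point $(1-s)u+sy$ is $(1-s)^{-d}p(u)\le e^{2sn}p(u)$. By log-concavity,
$$p((1-s)u+sy)\ge p(u)^{1-s}p(y)^s\ge e^{-st}p(u).$$
So the ratio of the two densities is at most $e^{s(2n+t)}=e^{s\Lambda}$.

For (3), part (2) implies $d_{TV}((1-s)x+sy,\ x)\le s\Lambda$ for every $y\in K$. For $y,y'\in K$, the triangle inequality and an affine change of variables then give
$$d_{TV}\left(x,\ x+\tfrac{s}{1-s}(y-y')\right)\le2s\Lambda.$$
Choose $s$ with $s/(1-s)=1/(2000\Lambda)$. ∎

The last lemma is a local form of Hyers' stability theorem [14].

**Lemma A.1.** *Let $S=-S$ be a convex body in a space of dimension $d\le n$. Let $g:S\to\mathbb{R}$ be bounded, and suppose that $g(v+v')=g(v)+g(v')\pm\xi$ whenever $v,v',v+v'\in S$. Then there is a linear $L$ with $|g-L|\le6n\xi$ on $S/n$.*

*Proof.* Choose $e_1,\dots,e_d\in S$ to maximize the absolute value of their determinant. By Cramer's rule, every point of $S$ has coordinates in $[-1,1]$ in this basis. Define $L$ by $L(e_i)=g(e_i)$.

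Fix $i$, and let $\phi(r)=g(re_i)-rg(e_i)$ for $r\in[-1,1]$. This function is bounded and additive up to error $\xi$, with $\phi(1)=0$ and $|\phi(0)|\le\xi$. Let $\mu$ be the supremum of $|\phi|$ on $[0,1]$.

For $0\le r\le1/2$, comparing $2\phi(r)$ with $\phi(2r)$ gives $|\phi(r)|\le(\mu+\xi)/2$. For $1/2\le r\le1$, we have $|\phi(r)|\le|\phi(1-r)|+\xi\le(\mu+3\xi)/2$. Hence $\mu\le3\xi$. Comparing $\phi(r)+\phi(-r)$ with $\phi(0)$ then gives $|\phi|\le5\xi$ on $[-1,1]$.

Now let $v=\sum_ir_ie_i\in S/n$. Then $|r_i|\le1/n$ for all $i$, so every partial sum lies in $S$. Therefore
$$g(v)=\sum_ig(r_ie_i)\pm d\xi=L(v)\pm6d\xi.\qquad∎$$
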